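# Signed Distance and the Second Variation of Principal Curves in the Plane

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G07; secondary 62H25, 49Q10

*Key words and phrases.* Principal curves, signed distance, eikonal equation, second variation.

## Abstract

A principal curve of a density is a critical point of the expected squared distance from the data. For a smooth density on a compact plane region, Duchamp and Stuetzle computed the second variation of this distance at an admissible principal curve, that is, one whose normal coordinates cover the region regularly. They concluded that no such curve is a local minimum. We give a shorter proof under the same hypotheses. Signed distance functions have gradients of length one, and this yields an exact formula for the change in expected squared distance from an admissible principal curve to any other admissible curve. The formula is quadratic in the difference of the two signed distances, so the second variation follows from a first order calculation. Signed distances also show, in a few lines, that any two admissible principal curves intersect.

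## Contents

1. Introduction
2. Signed Distance to an Admissible Curve
3. Admissible Principal Curves Intersect
4. The Second Variation and Its Sign
5. Conclusions and Open Problems

Appendix A. Proof of Lemma 2

## 1 Introduction

Suppose that we want to summarize a cloud of points in the plane by a curve. If one coordinate is a response and the other a predictor, the target is the regression function. It minimizes expected squared error, so an estimate of that error can be used to decide how flexible the fit should be. If the two coordinates have equal standing, a natural target is a principal curve in the sense of Hastie and Stuetzle (1989). One then wants to know whether a principal curve also minimizes the corresponding error, at least locally.

Duchamp and Stuetzle (1994, 1996) showed that, within the class of curves they call admissible, it never does. The purpose of this paper is to give a simpler proof of their theorem.

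**Principal curves and the distance functional:** Let $\mathbf X$ be a random vector in the plane with density $p$, and let $\Gamma$ be a smoothly embedded closed interval (an *arc*) or circle (a *loop*). Write $\pi(\mathbf x)$ for the point of $\Gamma$ nearest to $\mathbf x$, which is unique for almost all $\mathbf x$. Set
$$I[\Gamma]=E\,\|\mathbf X-\pi(\mathbf X)\|^2 .$$

**Definition 1** (Hastie and Stuetzle (1989)). *$\Gamma$ is self-consistent, or a principal curve of $p$, if $E(\mathbf X\mid\pi(\mathbf X))=\pi(\mathbf X)$ almost surely.*

**Earlier work:** Hastie and Stuetzle (1989) proved that principal curves are critical points of $I$. The second derivative of $I$ is given in Theorem 3 of Duchamp and Stuetzle (1994). Their proof reparameterizes a family of curves so that it moves orthogonally, shows that the projection is smooth, and computes the velocity of the projection. It then differentiates the squared distance twice and cancels a term containing the acceleration of the family.

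Kirov and Slepčev (2017, equation (2.1)) record the pointwise outcome of this kind of calculation for a general parameterization, and integrate it along straight segments. Martínez-Morales (2004) extends the absence of local minima to submanifolds of $\mathbf R^n$. Gerber and Whitaker (2013) and Gerber (2021) study the consequences for estimation.

Our tools are familiar in shape optimization. They are the eikonal equation $\|\nabla\rho\|=1$ for a signed distance $\rho$, and the first derivative of $\rho$ under a deformation (Delfour and Zolésio (2011), Hintermüller and Ring (2003)). Allaire, Cancès and Vié (2016) obtain second order shape derivatives by integrating a Hamilton–Jacobi equation along its characteristics, which is related in spirit. What we add is the observation that the eikonal equation and self-consistency together remove the linear term of $I$ exactly. We therefore never compute the velocity of the projection or the acceleration of the family, and no special parameterization is needed. We know of no earlier appearance of this identity, or of the argument in Section 3.

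**Summary of results:** All results assume the conventions below and concern principal curves that are admissible in the sense of Definition 2.

1. Any two of them intersect (Theorem 1). This is Theorem 2 of Duchamp and Stuetzle (1994), without its hypothesis on the endpoints.
2. The change in $I$ on passing to any other admissible curve is given by an exact formula (Theorem 2).
3. The second variation formula of Duchamp and Stuetzle follows, for every variation through admissible curves (Theorem 3).
4. Each is a saddle point of $I$ (Theorem 4). There are always nearby admissible curves with smaller $I$, and nearby smooth curves with larger $I$. The latter can be taken admissible for loops, and for arcs with flat or strongly convex endpoints.

The proof of Theorem 3 consists of Section 2 and Sections 4.1 and 4.2. For Theorem 4 one must also know that small perturbations of an admissible curve are admissible. Duchamp and Stuetzle (1994, Remark 5) assert this without proof, and we prove the case we need in Appendix A. No result of theirs is assumed.

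**Notation and conventions:** The density $p$ is supported on a compact, connected region $\Omega$ with piecewise smooth boundary. It is smooth on $\Omega$ and positive in the interior. A function on a closed set is smooth if it extends locally to a smooth function on an open set.

The curve $\Gamma$ has length $L$ and arc length parameterization $\gamma:\Lambda\to\Gamma$, where $\Lambda=[0,L]$ for an arc and $\Lambda=\mathbf R/L\mathbf Z$ for a loop. Its unit tangent, unit normal and curvature are $\mathbf T$, $\mathbf N$ and $\kappa$, so that $\mathbf N'=-\kappa\mathbf T$. The symbol $\nabla$ always denotes the Euclidean gradient in $\mathbf x$.

## 2 Signed Distance to an Admissible Curve

In this section we recall the class of curves considered by Duchamp and Stuetzle and find the first derivatives of the signed distance.

### 2.1 Admissibility and Self-consistency

Set $\nu(s,v)=\gamma(s)+v\mathbf N(s)$.

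**Definition 2** (Duchamp and Stuetzle (1994)). *A curve $\Gamma\subset\Omega$ is admissible if the following hold.*

1. *Each $\mathbf x\in\Omega$ has a unique nearest point $\pi(\mathbf x)=\gamma(\lambda(\mathbf x))$ on $\Gamma$. Put $\rho(\mathbf x)=\langle\mathbf x-\pi(\mathbf x),\mathbf N(\lambda(\mathbf x))\rangle$.*
2. *The image of $\Omega$ under $(\lambda,\rho)$ is $D=\{(s,v): s\in\Lambda,\ v_-(s)\le v\le v_+(s)\}$. The functions $v_\pm$ are continuous on $\Lambda$, and in its interior they are smooth with $v_-<0<v_+$.*
3. *The map $\nu:D\to\Omega$ is a diffeomorphism, with inverse $(\lambda,\rho)$.*

We call $\rho$ the *signed distance* to $\Gamma$, since $|\rho(\mathbf x)|=\|\mathbf x-\pi(\mathbf x)\|$. Note that the segment from $\mathbf x$ to $\pi(\mathbf x)$ lies in $\Omega$.

We have $\partial_s\nu=(1-\kappa v)\mathbf T$ and $\partial_v\nu=\mathbf N$. By condition 3 the Jacobian $1-\kappa v$ does not vanish on $D$. It is therefore positive, and at the point $\nu(s,v)$
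$$\nabla\rho=\mathbf N(s),\qquad \nabla\lambda=\frac{\mathbf T(s)}{1-\kappa(s)v}. \tag{1}$$

The random variables $S=\lambda(\mathbf X)$ and $V=\rho(\mathbf X)$ have joint density $(1-\kappa v)\,p(\nu(s,v))$ on $D$. Since $\mathbf X-\pi(\mathbf X)=V\mathbf N(S)$, the curve is self-consistent exactly when
$$E(V\mid S)=0. \tag{2}$$
The *transverse moments* of $p$ along $\Gamma$ are
$$\mu_k(s)=\int_{v_-(s)}^{v_+(s)}v^k\,p(\nu(s,v))\,dv .$$

### 2.2 Variations

**Definition 3.** *A variation of $\Gamma$ is a smooth map $\Phi:\Lambda\times(-a,a)\to\Omega$ such that $\Phi(\cdot,0)=\gamma$ and each $\Phi(\cdot,t)$ is an embedding onto an admissible curve $\Gamma_t$. Its infinitesimal variation is the normal velocity $f(s)=\langle\partial_t\Phi(s,0),\mathbf N(s)\rangle$.*

The endpoints of an arc are allowed to move.

**Lemma 1.** *The signed distance $\rho_t(\mathbf x)$ to $\Gamma_t$ is smooth on $\Omega\times(-a,a)$, and $\partial_t\rho_t=-f\circ\lambda$ at $t=0$.*

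*Proof.* Let $\mathbf N_t(s)$ be the unit normal of $\Gamma_t$ at $\Phi(s,t)$, and let $\Phi(\lambda_t(\mathbf x),t)$ be the point of $\Gamma_t$ nearest to $\mathbf x$. Then
$$\mathbf x=\Phi(\lambda_t,t)+\rho_t\,\mathbf N_t(\lambda_t). \tag{3}$$
Because nearest points are unique and $\Lambda$ is compact, $(\lambda_t,\rho_t)$ is continuous in $(\mathbf x,t)$. By condition 3 for $\Gamma_t$, the right side of (3) has nonzero Jacobian with respect to $(\lambda_t,\rho_t)$. The implicit function theorem shows that this continuous solution is smooth. (For an arc, first extend $\Phi$ smoothly past the ends of $\Lambda$.)

Now differentiate (3) at $t=0$ and take the inner product with $\mathbf N$. The tangent vector and the derivative of a unit normal are both orthogonal to $\mathbf N$, so what remains is $0=f\circ\lambda+\partial_t\rho_t$. ∎

## 3 Admissible Principal Curves Intersect

As a first use of signed distances we prove the intersection theorem. Tildes mark the objects attached to a second curve.

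**Theorem 1.** *Any two admissible principal curves $\Gamma$ and $\tilde\Gamma$ of $p$ intersect.*

*Proof.* Suppose they do not. Each signed distance then has constant sign on the other curve, and we may orient the curves so that $\tilde\rho<0$ on $\Gamma$ and $\rho>0$ on $\tilde\Gamma$. By (2), both $\rho(\mathbf X)$ and $\tilde\rho(\mathbf X)$ have mean zero. As $\Omega$ is connected, there is a point $\mathbf x$ at which $\rho$ and $\tilde\rho$ take the same value $r$. The segments from $\mathbf x$ to $\pi(\mathbf x)$ and to $\tilde\pi(\mathbf x)$ lie in $\Omega$ and have length $|r|$. Both gradients have length one, so
$$0>\tilde\rho(\pi(\mathbf x))\ge r-|r|,\qquad 0<\rho(\tilde\pi(\mathbf x))\le r+|r| .$$
The first inequality gives $r<0$ and the second gives $r>0$. ∎

## 4 The Second Variation and Its Sign

We first compare a principal curve with an arbitrary admissible curve, and then let the second curve approach the first. Functions on $\Omega$ are written in the normal coordinates $(s,v)$ of $\Gamma$.

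### 4.1 An Exact Formula

**Theorem 2.** *Let $\Gamma$ be an admissible principal curve, let $\tilde\Gamma$ be any admissible curve, and set $w=\tilde\rho-\rho$. Then*
$$I[\tilde\Gamma]-I[\Gamma]=E\left(w(S,V)^2-V\int_0^V\|\nabla w\|^2(S,u)\,du\right). \tag{4}$$

*Proof.* By (1), applied to both curves,
$$1=\|\nabla\tilde\rho\|^2=\|\mathbf N+\nabla w\|^2=1+2\,\partial_vw+\|\nabla w\|^2 .$$
Integrating along the normal gives $2w(s,v)=2w(s,0)-\int_0^v\|\nabla w\|^2(s,u)\,du$. Hence
$$\tilde\rho^2-\rho^2=w^2+2vw=w^2+2v\,w(s,0)-v\int_0^v\|\nabla w\|^2(s,u)\,du .$$
Take expectations. The middle term has mean zero by (2). ∎

The two terms in (4) are a cost for displacing the curve and a gain for turning its normals. Both are nonnegative, and both are quadratic in $w$.

### 4.2 The Second Derivative

**Theorem 3** (Duchamp and Stuetzle). *Let $\Gamma$ be an admissible principal curve, and let $\Gamma_t$ be a variation of $\Gamma$ with infinitesimal variation $f$. Then $I(t)=I[\Gamma_t]$ is smooth, $I'(0)=0$, and*
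$$I''(0)=2\int_\Lambda\left\{(\mu_0-\kappa\mu_1)f^2-\mu_2f'^2\right\}ds. \tag{5}$$

*Proof.* By Lemma 1, $I(t)=E\rho_t(\mathbf X)^2$ is smooth, and $w=\rho_t-\rho$ equals $-t\,f\circ\lambda+O(t^2)$ in $C^1(\Omega)$. With (1) this gives, uniformly on $D$,
$$w^2=t^2f(s)^2+O(t^3),\qquad \|\nabla w\|^2=\frac{t^2f'(s)^2}{(1-\kappa v)^2}+O(t^3).$$
Substitute in (4), using $\int_0^v(1-\kappa u)^{-2}\,du=v/(1-\kappa v)$:
$$I(t)-I(0)=t^2\,E\left(f(S)^2-\frac{V^2f'(S)^2}{1-\kappa(S)V}\right)+O(t^3).$$
Since $(S,V)$ has density $(1-\kappa v)\,p(\nu(s,v))$, the expectation is the integral in (5). ∎

### 4.3 Saddle Points

To apply (5) we need a supply of variations, and for arcs this involves the endpoints.

**Remark 1.** Let $\Gamma$ be an admissible arc. The function $\langle\nu(s,v)-\gamma(0),\mathbf T(0)\rangle$ vanishes at $s=0$ and increases with $s$ near $(0,0)$. So, near an endpoint, $\Omega$ lies on one side of the normal line to $\Gamma$. In particular, the endpoints lie on $\partial\Omega$, and not at points where its curvature is negative.

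Call an endpoint *flat* if $v_-<0<v_+$ there, and *strongly convex* if $\partial\Omega$ is smooth with positive curvature there. By Remark 1, an endpoint interior to a straight piece of $\partial\Omega$ is flat. This includes the essential endpoints of Duchamp and Stuetzle (1994).

**Lemma 2.** *Let $\Gamma$ be admissible, and let $f$ be smooth on $\Lambda$ and constant near each endpoint, if there are any. Let $\Gamma_t$ be the curve $\gamma+tf\mathbf N$. For all sufficiently small $|t|$:*

(a) *if $f\equiv1$, the distance from $\mathbf x\in\Omega$ to $\Gamma_t$ is $|\rho(\mathbf x)-t|$;*

(b) *if $f$ vanishes at each endpoint that is not flat, $\Gamma_t$ is admissible.*

The proof is a compactness argument, which we give in Appendix A.

**Theorem 4.** *Let $\Gamma$ be an admissible principal curve.*

1. *$\Gamma$ has variations with $I''(0)<0$. Thus it is not a local minimum of $I$, even among admissible curves.*
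2. *The parallel curves $\gamma+t\mathbf N$ have $I=I[\Gamma]+t^2$ for small $|t|$. Thus $\Gamma$ is not a local maximum of $I$ among smooth curves.*
3. *If $\Gamma$ is a loop, or if each of its endpoints is flat or strongly convex, then $\Gamma$ also has variations with $I''(0)>0$.*

*Proof.* (1) Fix a compact interval in the interior of $\Lambda$. On it, $\mu_0-\kappa\mu_1\le C$ and $\mu_2\ge c$ for some positive constants. Let $f\not\equiv0$ be smooth and supported in a subinterval of length $\epsilon<\sqrt{c/C}$. By Lemma 2(b), $f$ is the infinitesimal variation of a variation. Since $\int f^2\le\epsilon^2\int f'^2$, formula (5) is negative.

(2) By Lemma 2(a) and (2), the value of $I$ is $E(V-t)^2=EV^2+t^2$.

(3) Suppose that the endpoint $s=0$ is strongly convex. Then $v_\pm(0)=0$, and the normal segment at $s$ lies in $\Omega$ within distance $O(s)$ of the tangent line to $\partial\Omega$ at $\gamma(0)$. Positive curvature forces its length to be $O(s^{1/2})$, so $\mu_2(s)=O(s^{3/2})$. The same applies at $s=L$.

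Choose $0\le f\le1$ with $|f'|\le2/\epsilon$, equal to $0$ within $\epsilon$ of each strongly convex endpoint and equal to $1$ at distance $2\epsilon$ or more from all of them. If there are none, take $f\equiv1$. Lemma 2(b) applies. As $\epsilon\to0$,
$$\int(\mu_0-\kappa\mu_1)f^2\,ds=Ef(S)^2\to1,\qquad \int\mu_2f'^2\,ds=O(\epsilon^{1/2}),$$
so (5) is positive for small $\epsilon$. ∎

Duchamp and Stuetzle exhibit increasing directions for loops and for arcs with essential endpoints, and part 3 covers both cases. The next example shows that part 3 needs some hypothesis on the endpoints.

**Example 1.** Let $p$ be uniform on $\Omega=\{(x,y):|x|\le1,\ |y|\le Hh(x)\}$. Here $h$ is even, smooth and positive on $(-1,1)$, and for $|x|$ near $1$ it is defined by
$$g(h(x))=1-|x|,\qquad g(y)=\int_0^ye^{-1/u}\left(2+\sin u^{-2}\right)du .$$
The boundary is smooth, and $\Gamma=[-1,1]\times\{0\}$ is an admissible principal curve.

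Since $g''$ changes sign infinitely often as $y\downarrow0$, boundary points of negative curvature accumulate at each endpoint from both sides. By Remark 1 every variation fixes the endpoints, so $f(\pm1)=0$. Because $g(y)=O(y^4)$, the function $h^{-3}$ is integrable, and the Cauchy–Schwarz inequality gives
$$\int hf^2\le\Big(\int h\Big)\Big(\int h^{-3}\Big)\int h^3f'^2 .$$
Now $\kappa=0$, $\mu_0$ is proportional to $h$, and $\mu_2=H^2h^2\mu_0/3$. If $H^2>3\int h\int h^{-3}$, then (5) is negative for every variation with $f\not\equiv0$.

## 5 Conclusions and Open Problems

The second variation of $I$ at an admissible principal curve rests on two facts: the signed distance has a unit gradient, and it has conditional mean zero given the projection. Formula (4) combines them before any limit is taken. It also shows why a minimum is impossible. The cost depends on the size of $w$ and the gain on the size of $\nabla w$, so the gain dominates for rapidly oscillating perturbations. The further analysis of long wavelength variations in Duchamp and Stuetzle (1994) starts from (5), and we have not repeated it.

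Two cases lie outside the method as presented. If $\Omega$ contains points with several nearest points on the curve, Lemma 1 no longer applies. For curves in $\mathbf R^3$ there is no signed distance. It would be interesting to have an equally simple substitute for (4) in either case.

## A Proof of Lemma 2

Write $\gamma_t=\gamma+tf\mathbf N$, let $\mathbf N_t$ be its unit normal, and put $\nu_t(s,v)=\gamma_t(s)+v\mathbf N_t(s)$. Throughout, $|t|$ is small. Where $f$ is locally constant, $\gamma_t'=(1-tf\kappa)\mathbf T$, and so
$$\mathbf N_t=\mathbf N,\qquad \nu_t(s,v)=\nu(s,v+tf(s)). \tag{6}$$
We check conditions 1, 3 and 2 of Definition 2, in that order.

### A.1 Nearest Points

For $\mathbf x\in\Omega$ let $F(\sigma)=\frac12\|\mathbf x-\gamma_t(\sigma)\|^2$. At $t=0$ and $\sigma=\lambda(\mathbf x)$ we have $F''=1-\kappa\rho>0$. By compactness there is an $\epsilon>0$, independent of $\mathbf x$, such that $F''>0$ whenever $|\sigma-\lambda(\mathbf x)|\le\epsilon$ and $|t|\le\epsilon$. By compactness and condition 1 for $\Gamma$, the minimizers of $F$ tend to $\lambda(\mathbf x)$ as $t\to0$, uniformly in $\mathbf x$. Hence $F$ has a unique minimizer $\lambda_t(\mathbf x)$, which gives condition 1. Moreover, any critical point of $F$ within $\epsilon$ of $\lambda(\mathbf x)$ equals $\lambda_t(\mathbf x)$.

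If $f$ is constant near $\lambda(\mathbf x)$, then (6) shows that $\lambda(\mathbf x)$ is a critical point, so $\lambda_t(\mathbf x)=\lambda(\mathbf x)$. This proves (a).

It also shows that $\lambda_t(\mathbf x)$ is always a critical point. This is clear if it is interior to $\Lambda$. If it is an endpoint, then $\lambda(\mathbf x)$ is so close to that endpoint that the preceding paragraph applies. Consequently
$$\mathbf x=\nu_t(\lambda_t(\mathbf x),\rho_t(\mathbf x)),\qquad\text{where } \rho_t=\langle\mathbf x-\gamma_t(\lambda_t),\mathbf N_t(\lambda_t)\rangle, \tag{7}$$
and $(\lambda_t,\rho_t)\to(\lambda,\rho)$ uniformly on $\Omega$.

### A.2 Normal Coordinates

The map $(s,v,t)\mapsto(\nu_t(s,v),t)$ is injective and nonsingular on the compact set $D\times\{0\}$. It is then injective and nonsingular on a neighborhood of this set. Indeed, otherwise there would be pairs of distinct points with equal images converging to points of $D\times\{0\}$. The two limits would coincide, contradicting the inverse function theorem.

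Let $D_\delta=\{(s,v):s\in\Lambda,\ v_-(s)-\delta\le v\le v_+(s)+\delta\}$, and fix $\delta>0$ such that $\nu_t$ embeds $D_{2\delta}$ for all small $|t|$. For small $|t|$ the map $(\lambda_t,\rho_t)$ takes values in $D_\delta$. By (7) and injectivity, its image is
$$D^t=\{(s,v)\in D_\delta:\nu_t(s,v)\in\Omega\},$$
and $\nu_t:D^t\to\Omega$ is a diffeomorphism. This is condition 3.

### A.3 The Boundary Functions

It remains to describe the fibers of $D^t$. Near an endpoint, (6) shows that the fiber over $s$ is $[v_-^t(s),v_+^t(s)]$, with $v_\pm^t=v_\pm-tf$. Under the hypothesis of (b), either $f=0$ there or $v_\pm$ are bounded away from zero. In both cases $v_-^t<0<v_+^t$ at the interior points.

The other values of $s$ lie in a compact set $K$ interior to $\Lambda$, which we take to overlap these neighborhoods of the endpoints. For a loop, $K=\Lambda$. Extend $(\lambda,\rho)$ to $\nu(D_{2\delta})$ as the inverse of $\nu$. For $s\in K$, $(s,v)\in D_\delta$ and small $|t|$, the functions
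$$b_\pm(s,v,t)=(\rho-v_\pm\circ\lambda)(\nu_t(s,v))$$
are defined and smooth, and $\nu_t(s,v)\in\Omega$ exactly when $b_+\le0\le b_-$.

At $t=0$ we have $b_\pm=v-v_\pm(s)$. For small $|t|$, each $b_\pm$ therefore has positive $v$-derivative and a single zero $v_\pm^t(s)$. This zero is smooth by the implicit function theorem, and it tends to $v_\pm(s)$ uniformly on $K$. The fiber over $s$ is again $[v_-^t(s),v_+^t(s)]$, with $v_-^t<0<v_+^t$.

The two descriptions agree on the overlap, since they describe the same fibers. This gives condition 2. Finally, $\Lambda\times\{0\}\subset D^t$, so $\Gamma_t$ is an embedded curve in $\Omega$. ∎
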